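# Approximate Equilibria with Bounds Independent of Preferences and of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** For exchange economies with non-convex preferences, the theorem of Anderson–Khan–Rashid, as improved by Geller, bounds total excess demand in terms of the endowments alone. The bound grows as the square root of the number $n$ of agents. We show that it need not grow at all. If there are $m\ge2$ goods and each demand correspondence has a closed selection, then at some price the positive excess demands sum to at most $m-1$ times the size of the largest individual endowment. The constant $m-1$ is best possible. We also determine the worst case over preferences, within a factor of 40, for every distribution of endowment sizes. Under the same selection hypothesis, the bound survives arbitrary externalities with $m-1+\varepsilon$ in place of $m-1$. Each agent then optimizes against a forecast that is $\varepsilon$-accurate for all but $O(\sqrt{nm\log(2n/\varepsilon)})$ agents. This order, capped at $n$, is optimal for large $n$ and $\varepsilon\le 1/n$.

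*Mathematics Subject Classification Numbers:* 91B50, 52A20.

*Journal of Economic Literature Classification Numbers:* C62, D51, D62.

*Running Title:* Sharp Bounds for Approximate Equilibria

---

> *We prove the existence of approximate equilibria in exchange economies, giving bounds on the excess demand in terms of the number of traders and norms of the endowments, but independent of the preferences.*
>
> Anderson, Khan and Rashid (1981), Cowles Foundation Discussion Paper 595

## 1 Introduction

Without convex preferences, a finite economy may have no Walrasian equilibrium. Since Starr (1969), the standard response has been that the failure is small when there are many agents. This raises a quantitative question: if we know the endowments and nothing about tastes, how nearly can prices be guaranteed to keep demand within supply?

Anderson, Khan and Rashid (1982) and Geller (1986) gave an answer. With $n$ agents, $m$ goods and endowments of size at most one, per capita excess demand can be brought down to $2\sqrt{m/n}$. Khan and Uyanık (2020) returned to this theorem in their essay on upper semi-continuous selections. They observed that its proof uses only a closed selection from demand, and they ended by asking for an approximate equilibrium theorem with externalities.

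We show that the optimal guarantee is $(m-1)/n$, in the sense that it always holds and that no smaller numerator will do for large $n$. Each agent chooses an exactly optimal bundle, and all face the same prices. When every good is present in the economy, the shortage can be covered by $m-1$ copies of a weighted average of the individual endowments.

It helps to see where the square root came from. The Shapley–Folkman theorem leaves about $m$ agents whose choices must be rounded. Their demands are bounded in value, but a cheap good may be demanded in an enormous quantity. The classical proof therefore imposes a price floor $\varepsilon$. Rounding then costs about $m/\varepsilon$, the floor costs about $\varepsilon n$, and the best compromise is of order $\sqrt{mn}$.

We use no floor. We first show that the rounding can be done so that spending on each good rises by at most $1-1/m$ times the largest income. We then add a fictitious buyer who spends exactly this sum on each good. When that buyer is removed, his purchases absorb the rounding error in every market, however cheap the good. What remains is his income, which is $m-1$ times the largest income.

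The paper has two parts, the theory and the applications. Section 2 reviews the antecedents and proves a one-sided Shapley–Folkman lemma and a Gale–Nikaido–Debreu lemma without convexity. Section 3 proves the sharp bound (Theorem 1), finds the worst case for every distribution of endowment sizes up to an absolute constant (Theorem 2), and takes up the Khan–Uyanık question on externalities (Theorem 3).

## 2 The Mathematical Contribution

Throughout, $m\ge2$ and superscripts denote coordinates. For $x\in\mathbb R^m$ we write $\|x\|=\sum_\ell|x^\ell|$, and $x^+$ and $x^-$ for the positive and negative parts. The vector of ones is $\mathbf 1$, and the price set is $\Delta=\{p\gg0:\|p\|=1\}$. A correspondence is *closed* if its graph is closed in the product of its domain and range.

### 2.1 The Conceptual Antecedents: Kakutani–Shapley–Folkman–McDiarmid

Besides Kakutani's fixed point theorem, our existence proofs use two classical results.

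**Theorem (Shapley–Folkman; see Starr 1969).** *Let $X_1,\dots,X_n\subseteq\mathbb R^d$ be non-empty. Every point of $\sum_i\operatorname{co}X_i$ can be written as $\sum_i b_i$, where $b_i\in\operatorname{co}X_i$ for all $i$ and $b_i\in X_i$ for all but at most $d$ indices.*

**Theorem (McDiarmid 1989).** *Let $\mu$ be a product probability measure on a product of $n$ finite sets. Let $f$ be a real function that changes by at most one when one coordinate changes. Then for $s\ge0$, each of the events $\{f\ge \mathbb Ef+s\}$ and $\{f\le \mathbb Ef-s\}$ has probability at most $\exp(-2s^2/n)$.*

We also use a standard consequence of Carathéodory's theorem: convex hulls and finite sums of closed, locally bounded correspondences into a Euclidean space are closed and locally bounded.

### 2.2 The Initiation: Anderson–Khan–Rashid (1982) and Geller (1986)

An *exchange economy* has agents $i=1,\dots,n$, each with a strict preference relation $\succ_i$ on $\mathbb R^m_+$ and an endowment $e_i\in\mathbb R^m_+$. Put $\omega=\sum_ie_i$ and $M=\max_i\|e_i\|$, and assume $M>0$. The budget and demand sets at $p\gg0$ are
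$$B_i(p)=\{x\in\mathbb R^m_+:p\cdot x\le p\cdot e_i\},\qquad D_i(p)=\{x\in B_i(p):y\succ_ix\Rightarrow y\notin B_i(p)\}.$$
For $x=(x_1,\dots,x_n)$, the excess demand is $z(x)=\sum_i(x_i-e_i)$. As in this literature, disposal is free and disequilibrium is measured by $\|z(x)^+\|$.

**Definition 1.** An economy is **admissible** if for each $i$ there is a closed correspondence $\xi_i:\Delta\twoheadrightarrow\mathbb R^m_+$ with $\emptyset\ne\xi_i(p)\subseteq D_i(p)$ for all $p\in\Delta$.

Budget sets are locally bounded on $\Delta$, so such a selection is upper semi-continuous. If preferences are irreflexive and transitive and have open graphs, one may take $\xi_i=D_i$. This covers all continuous utility functions. Admissibility itself requires no convexity, monotonicity, transitivity or continuity of preferences.

Number the agents so that the sizes $a_i=\|e_i\|$ are non-increasing. Put $S_k=a_1+\dots+a_k$, with $S_0=0$, $T=S_n$ and $a_{n+1}=0$.

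**Theorem (Anderson–Khan–Rashid 1982; Geller 1986).** *Let $n\ge m$, and let preferences be irreflexive and transitive with open graphs. Then there exist $p\in\Delta$ and $x_i\in D_i(p)$ with $\|z(x)^+\|\le2\sqrt{S_mT}$.*

### 2.3 The State of the Art: Khan–Uyanık (2020) and After

To our knowledge, Geller's is the best bound on quantities that involves only the endowments. The per capita order $1/n$ is familiar when non-convexities are bounded or prices stay away from zero. The bounds of Starr (1969) and Arrow and Hahn (1971) involve a measure of non-convexity. Anderson (1982) bounds the market *value* of excess demand independently of preferences and derives rates along sequences of economies, but his bound on the norm of excess demand involves the equilibrium price. For indivisible goods, the bounds of Budish (2011) and Nguyen and Vohra (2024) do not depend on $n$, but do depend on bundle sizes or on the degree of complementarity.

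The closest antecedent to our fictitious buyer is Milgrom and Watt (2025). In quasilinear markets, they absorb the Shapley–Folkman error with reserves financed by a markup, the reserves being determined by the size of the non-convexities. Our reserve is fixed in value and so varies with prices. This is what frees the bound from preferences.

The role of closed selections is due to Khan and Uyanık (2020, Section 3.4). We assume such a selection directly, because the condition on preferences from which they seek to derive it is not sufficient.

**Example 1.** Their *continuous selection property* asks the following. For each $p$ and each $x\in B_i(p)\setminus D_i(p)$, there are a bundle $y$ and a neighborhood $U$ of $(p,x)$ such that, for all $(p',x')\in U$, we have $y\in B_i(p')$, $x'\not\succ_iy$ and $(p',y)\notin U$.

Let $m=2$ and let every agent own $(2,2)$. Let utility be $2$ at $y_0=(3,1)$, be $1$ at $y_1=(0,3)$ and $y_2=(\frac12,3)$, and be $0$ elsewhere. Demand is $\{y_0\}$ if $p^1\le p^2$ and $\{y_1,y_2\}$ otherwise, so $\|z(x)^+\|=n$ at every price.

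The property nevertheless holds. If $p^1<p^2$, take $y=y_0$. If $p^1\ge p^2$, then $x\ne y_0$, and we take $y\in\{y_1,y_2\}\setminus\{x\}$. In either case, take $U$ so small that $y$ stays affordable and neither $y$ nor $y_0$ occurs in it. Thus Proposition 10 in the June 2020 version of their paper needs admissibility as a hypothesis.

### 2.4 A Gale–Nikaido–Debreu Lemma without Convexity

For $p\gg0$ and $w\ge0$, define the *reserve* $r(p,w)\in\mathbb R^m_+$ by
$$r^\ell(p,w)=\Big(1-\frac1m\Big)\frac{w}{p^\ell},\qquad\text{so that}\qquad p\cdot r(p,w)=(m-1)w.$$

**Lemma 1.** *Let $X_1,\dots,X_n$ be non-empty subsets of $\{x\in\mathbb R^m_+:p\cdot x\le w\}$, and let $b\in\sum_i\operatorname{co}X_i$. Then there exist $x_i\in X_i$ with $\sum_ix_i\le b+r(p,w)$.*

The proof uses the iterated rounding method of Beck and Fiala (1981), which Nguyen, Peivandi and Vohra (2016) applied to assignment problems. With $1$ in place of $1-1/m$, the lemma follows from the rounding theorem of Karp et al. (1987). The refinement is needed for the exact constant.

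*Proof of Lemma 1.* The case $w=0$ is trivial. Otherwise, rescale the coordinates so that $p=\mathbf 1$ and $w=1$. We may assume that each $X_i$ is finite. We prove the following claim by induction on the number $m\ge0$ of coordinates:

*For every $\alpha\in\mathbb R^m_+$ with $\|\alpha\|\le1$, there exist $x_i\in X_i$ with $\sum_ix_i\le c:=b+\mathbf 1-\alpha$.*

The lemma is the case $\alpha=\mathbf 1/m$. For $m=0$ there is nothing to prove. For $m\ge1$, minimize $\sum_\ell\beta^\ell$ over non-negative variables $\beta^\ell$ and $\lambda_{iv}$, $v\in X_i$, subject to
$$\sum_{v\in X_i}\lambda_{iv}=1\quad(i\le n),\qquad \sum_i\sum_{v\in X_i}\lambda_{iv}v^\ell+1-\beta^\ell\le c^\ell\quad(\ell\le m).$$
This linear program is feasible with $\beta=\alpha$. It therefore has a basic optimal solution $(\lambda,\beta)$, in which $\|\beta\|\le1$ and at most $n+m$ variables are positive.

Put $X_i'=\{v:\lambda_{iv}>0\}$, $N=\sum_i|X_i'|$ and $b'=\sum_{i,v}\lambda_{iv}v$. Let $s$ be the number of positive coordinates of $\beta$. Then $N+s\le n+m$ and $\|\beta\|\le s$. Since every $v$ has $\|v\|\le1$,
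$$\sum_\ell\sum_i\sum_{v\in X_i'}(1-\lambda_{iv})v^\ell\le N-n\le m-s\le\sum_\ell(1-\beta^\ell).$$
Hence some coordinate $\ell$ satisfies
$$\sum_i\sum_{v\in X_i'}v^\ell\le b'^\ell+1-\beta^\ell\le c^\ell .$$
All the vectors are non-negative, so *every* choice of $x_i\in X_i'$ meets the required inequality in this coordinate. Delete the coordinate, and apply the induction hypothesis to the projections of $X_i'$, $b'$ and $\beta$. We obtain $x_i\in X_i'$ with $\sum_ix_i\le b'+\mathbf 1-\beta\le c$ in the other coordinates. ∎

The next lemma is the usual Gale–Nikaido–Debreu argument, with a parameter that will carry the externalities.

**Lemma 2.** *Let $\Theta$ and $Y\subseteq\mathbb R^m$ be non-empty, compact and convex subsets of Euclidean spaces. Let $\Gamma:\Delta\times\Theta\twoheadrightarrow\Theta\times\mathbb R^m$ be closed and locally bounded, with non-empty convex values. Suppose there is $c>0$ such that $(\theta,b)\in\Gamma(p,\theta)$ implies*
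$$p^\ell b^\ell\ge c\ \text{ for all }\ell,\qquad p\cdot b\le\max p\cdot Y.$$
*Then there exist $p\in\Delta$, $\theta\in\Theta$, $b\in\mathbb R^m$ and $y\in Y$ with $(\theta,b)\in\Gamma(p,\theta)$ and $b\le y$.*

*Proof of Lemma 2.* For $0<\delta<1/m$, let $Q=\{p\in\Delta:p\ge\delta\mathbf 1\}$. Choose a compact convex set $B$ with $\Gamma(Q\times\Theta)\subseteq\Theta\times B$. Apply Kakutani's theorem on $Q\times\Theta\times B\times Y$ to
$$(p,\theta,b,y)\mapsto\operatorname*{arg\,max}_{q\in Q}q\cdot(b-y)\ \times\ \Gamma(p,\theta)\ \times\ \operatorname*{arg\,max}_{y'\in Y}p\cdot y'.$$
At a fixed point, $b\gg0$ and $q\cdot(b-y)\le p\cdot(b-y)\le0$ for all $q\in Q$. Taking $q=\mathbf 1/m$ gives $\|b\|\le C:=\max_{y'\in Y}\|y'\|$, and hence $p^\ell\ge c/C$ for all $\ell$.

These bounds do not depend on $\delta$. Along some sequence $\delta\to0$, the fixed points therefore converge to a point with $p\in\Delta$. At the limit, $(\theta,b)\in\Gamma(p,\theta)$ and $q\cdot(b-y)\le0$ for all $q\in\Delta$. Thus $b\le y$. ∎

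The two lemmas together show that slack in Walras' law can take the place of convexity.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n:\Delta\twoheadrightarrow\mathbb R^m_+$ be closed, with non-empty values. Let $Y\subseteq\mathbb R^m$ be non-empty, compact and convex, and let $w:\Delta\to\mathbb R$ be continuous with $\inf w>0$. Suppose that for all $p\in\Delta$ and all $x_i\in\xi_i(p)$,*

*(i) $p\cdot x_i\le w(p)$ for each $i$;*

*(ii) $p\cdot\sum_ix_i+(m-1)w(p)\le\max p\cdot Y$.*

*Then there exist $p\in\Delta$, $x_i\in\xi_i(p)$ and $y\in Y$ with $\sum_ix_i\le y$.*

*Proof of Proposition 1.* By (i), each $\xi_i$ is locally bounded. Take $\Theta$ to be a single point and $c=(1-1/m)\inf w$. By (ii), Lemma 2 applies to
$$\Gamma(p)=\sum_i\operatorname{co}\xi_i(p)+r(p,w(p)).$$
It yields $p$, $b\in\sum_i\operatorname{co}\xi_i(p)$ and $y\in Y$ with $b+r(p,w(p))\le y$. By (i) and Lemma 1, there are $x_i\in\xi_i(p)$ with $\sum_ix_i\le b+r(p,w(p))\le y$. ∎

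## 3 Applications to Walrasian Equilibrium Theory

### 3.1 On Approximate Equilibrium: The Sharp Bound

**Theorem 1.** *(a) Let the economy be admissible. Let $K\subseteq\mathbb R^m_+$ be a compact convex set containing every $e_i$ and some strictly positive vector. Then there exist $p\in\Delta$, $x_i\in D_i(p)$ and $\bar e\in K$ with*
$$z(x)\le(m-1)\,\bar e.$$
*In particular, every admissible economy has a price $p$ and demands $x_i\in D_i(p)$ with*
$$\|z(x)^+\|\le(m-1)M.$$

*(b) Fix $m$ and $c<m-1$. For every sufficiently large $n$, there is an economy of $n$ identical agents, with a smooth and strongly monotone utility function, in which $\|z(x)^+\|>cM$ for all $p\in\Delta$ and all $x_i\in D_i(p)$.*

If $\omega\gg0$, one may take $K=\operatorname{co}\{e_1,\dots,e_n\}$. The conclusion is then independent of the units in which goods are measured.

*Proof of Theorem 1.* (a) Put $w(p)=\max p\cdot K$ and $Y=\omega+(m-1)K$. The function $w$ is continuous, and it is bounded away from zero because $K$ contains a strictly positive vector. The budget constraints give (i) and (ii) of Proposition 1, which yields the first assertion. For the second, take $K=\{x\in\mathbb R^m_+:\|x\|\le M\}$.

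(b) Let $n\ge m$, $L=n^{1/2}$ and $\delta=n^{-1/4}$. Give every agent the utility function and endowment
$$u(x)=(x^m)^2+\sum_{\ell<m}(x^\ell/L)^2,\qquad e^\ell=\frac{L(1-\delta)}n\ \ (\ell<m),\qquad e^m=1-\frac{(m-1)(1-\delta)}n .$$
Call $L$ units of a good $\ell<m$, or one unit of good $m$, a *lot*. Each agent owns one lot in total, so she can afford a cheapest lot. Since $u$ is strictly convex, she spends her whole income on a single good, one whose lot is cheapest. She therefore buys at least one lot of it.

If anyone buys a good $\ell<m$, then $z^\ell\ge L\delta=n^{1/4}$. Otherwise everyone buys good $m$, and $z^m\ge(m-1)(1-\delta)$. Since $M=\|e\|\to1$ as $n\to\infty$, the assertion follows. ∎

**Remark 1.** Excess *supply* admits no such bound in quantities. In the last construction, take $m=2$, $L=n$ and $\delta=1/2$. Then $M\le3/2$, but $|z^1|\ge n/2$ at every price. Excess supply is, however, small in value. If agents exhaust their budgets, then $p\cdot z=0$, and part (a) gives $\sum_\ell p^\ell|z^\ell|\le2(m-1)\,p\cdot\bar e$.

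**Remark 2.** Suppose only that the demand sets are non-empty. The proof of (a) applies to the correspondences obtained by closing their graphs. Hence for every $\varepsilon>0$ there are a price $p$, personal prices $p_i$ with $\|p_i-p\|<\varepsilon$, and $x_i\in D_i(p_i)$ such that $\|z(x)^+\|\le(m-1)M+\varepsilon$. Example 1 shows that a single price need not suffice in this generality.

A small uniform tax on income removes the shortage altogether.

**Corollary 1.** *Let utility functions be continuous and let $\omega\gg0$. Let $\sigma=\max_{i,\ell}e_i^\ell/\omega^\ell$, and put $\rho=1/(1+(m-1)\sigma)$. Then there exist $p\in\Delta$ and bundles $x_i$ with $\sum_ix_i\le\omega$ such that each $x_i$ is optimal at prices $p$ and income $\rho\,p\cdot e_i$.*

*Proof of Corollary 1.* Apply Theorem 1(a) to the endowments $\rho e_i$, with $K$ their convex hull. Then $\bar e\le\rho\sigma\omega$, so $\sum_ix_i\le\rho\omega+(m-1)\rho\sigma\omega=\omega$. ∎

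At this allocation, no coalition can make all its members better off with the fraction $\rho$ of its endowment. With equal endowments the allocation is envy-free, and $\rho=n/(n+m-1)$.

This value of $\rho$ cannot be raised in the corollary when $n\equiv1\pmod m$. To see this, let $e_i=\mathbf 1$ and $u(x)=\sum_\ell(x^\ell)^2$. Each agent buys at least $\rho m$ units of a single good, and some good has at least $(n+m-1)/m$ buyers. Feasibility forces $\rho(n+m-1)\le n$.

### 3.2 On Large and Small Traders

If a few agents own much of the economy, Geller's bound can be smaller than $(m-1)M$. The two bounds belong to one family, whose best member always has the right order. Define
$$\Phi=\min_{0\le k\le n}\Big\{(m-1)a_{k+1}+2\sqrt{S_kT}\Big\}.$$
The term $k=0$ is the bound of Theorem 1. When $n\ge m$, the term $k=m$ is at most $3/2$ times Geller's bound.

**Theorem 2.** *Let $m\ge2$ and $a_1\ge\dots\ge a_n\ge0$, with $a_1>0$.*

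*(a) Every admissible economy with $\|e_i\|=a_i$ has $p\in\Delta$ and $x_i\in D_i(p)$ with $\|z(x)^+\|\le\Phi$.*

*(b) There is an economy with $\|e_i\|=a_i$ and continuous, non-decreasing utility functions in which $\|z(x)^+\|\ge\Phi/40$ for all $p\in\Delta$ and all $x_i\in D_i(p)$.*

*Proof of Theorem 2.* (a) By Theorem 1, it suffices to treat each $k\ge1$. We use the classical price floor for the $k$ largest agents and a reserve for the rest. Put $t=a_{k+1}$, $\varepsilon=\sqrt{S_k/T}$ and $Q=[\varepsilon,1]^m$, and extend each $\xi_i$ by $\xi_i(p)=\xi_i(p/\|p\|)$. On $Q$, define
$$\zeta(p)=\sum_{i>k}\big(\operatorname{co}\xi_i(p)-e_i\big)+r(p,t).$$
Apply Kakutani's theorem to $(p,v)\mapsto\operatorname{arg\,max}_{q\in Q}q\cdot v\times\zeta(p)$. We obtain $p\in Q$ and $v\in\zeta(p)$ such that
$$q\cdot v\le p\cdot v\le(m-1)t\quad\text{for all }q\in Q.$$
Choose $q^\ell=1$ where $v^\ell>0$, and $q^\ell=\varepsilon$ elsewhere. Since $v\ge-\omega$,
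$$\|v^+\|\le(m-1)t+\varepsilon\|v^-\|\le(m-1)t+\varepsilon T.$$
Agents $i>k$ have income at most $t$. Lemma 1 therefore gives $x_i\in\xi_i(p)$ with $\sum_{i>k}(x_i-e_i)\le v$. For $i\le k$, choose any $x_i\in\xi_i(p)$; then $\varepsilon\|x_i\|\le p\cdot x_i\le a_i$. Altogether,
$$\|z(x)^+\|\le(m-1)t+\varepsilon T+S_k/\varepsilon=(m-1)a_{k+1}+2\sqrt{S_kT}.$$

(b) We give two constructions and then choose between them.

*First construction.* Agent 1 owns $a_1/2$ units of each of goods 1 and 2, and has utility $\max\{x^1,x^2\}$. Every other agent owns only good $m$ and has utility $x^m$, so she does not trade. Agent 1 demands at least $a_1$ units of good 1 or of good 2. Hence $\|z^+\|\ge a_1/2$.

*Second construction.* Suppose that integers $j\ge1$ and $g\ge2$ satisfy
$$jg\le m-1,\qquad g^2S_j\le T-S_j.\tag{1}$$
Choose disjoint sets $G_1,\dots,G_j\subseteq\{1,\dots,m-1\}$ of $g$ goods each. Agent $i\le j$ owns $a_i$ units of good $m$ and has utility $\max_{\ell\in G_i}x^\ell$. The other agents have utility $x^m$. Together they own $ga_i$ units of each good in $G_i$, for each $i\le j$, and $T-S_j-g^2S_j$ units of good $m$. They share this bundle in proportion to their prescribed sizes.

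Normalize $p^m=1$ and put $s_i=g\min_{\ell\in G_i}p^\ell$. Agent $i\le j$ buys $ga_i/s_i$ units of one good in $G_i$, so the excess demand for that good is $ga_i(1/s_i-1)$. The goods in $G_i$ are worth at least $ga_is_i$, and their owners spend this on good $m$. Hence $z^m\ge\sum_{i\le j}a_i(gs_i-1)$. Since $(1/s-1)^++s\ge1$ for all $s>0$,
$$\|z^+\|\ge\sum_{i\le j}a_i\big[g(1/s_i-1)^++gs_i-1\big]\ge(g-1)S_j.\tag{2}$$

*Choice of parameters.* If $a_1>\Phi/20$, the first construction suffices. Assume that $a_1\le\Phi/20$. The last term in the definition of $\Phi$ shows that $\Phi\le2T$.

Put $t=\Phi/(2(m-1))$, and let $k$ be the number of agents with $a_i>t$. Then $(m-1)a_{k+1}\le\Phi/2$, so the definition of $\Phi$ gives $S_k\ge\Phi^2/(16T)$. In particular, $k\ge1$.

Let $j$ be the largest index in $\{1,\dots,k\}$ with $S_j\le\Phi/20$. If $j<k$, then $S_j\ge S_{j+1}/2>\Phi/40$. So, whether or not $j=k$, we have $S_j\ge\Phi^2/(80T)$.

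Put $g=\lfloor\Phi/(10S_j)\rfloor\ge2$. Since $j\le S_j/t$,
$$jg\le\frac{\Phi}{10t}\le m-1,\qquad g^2S_j\le\frac{\Phi^2}{100S_j}\le\frac{8T}{10},\qquad S_j\le\frac T{10}.$$
Thus (1) holds, and (2) gives $\|z^+\|\ge(g-1)S_j\ge(g+1)S_j/3\ge\Phi/30$. ∎

If every endowment has size one, then $\Phi=\min\{m-1,2n\}$. In that case, per capita excess demand can be made to vanish uniformly over admissible preferences *if and only if* $m/n\to0$. This is a finite counterpart of the requirement of many more agents than commodities in Tourky and Yannelis (2001).

### 3.3 On Externalities: The Khan–Uyanık Question

Externalities bring a second obstacle. Agents with non-convex preferences can be made to play matching pennies, and then no allocation is optimal for everyone against itself, whatever the excess demand. Even with a continuum of agents, He, Sun, Wu and Yannelis (2026) find that an anonymity condition is necessary for general existence. We therefore ask each agent to optimize exactly against a *forecast*, and we bound its error.

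Formally, demand is now a set $D_i(p,s)\subseteq B_i(p)$ that depends on a forecast $s$. The economy is *admissible* if each $D_i$ has a selection $\xi_i$ with non-empty values that is closed in $(p,s)$ jointly. This holds if utility is jointly continuous in own consumption and the forecast.

We begin with externalities that act through finitely many averages. Let $C\subseteq\mathbb R^k$ be compact and convex, let $f_i:\mathbb R^m_+\to C$ be continuous, and let $s\in C$ be a forecast of $\frac1n\sum_if_i(x_i)$.

**Proposition 2.** *If this economy is admissible, there exist $p\in\Delta$, $s\in C$ and $x_i\in D_i(p,s)$ with*
$$\|z(x)^+\|\le(m-1)M,\qquad\Big\|s-\frac1n\sum_if_i(x_i)\Big\|\le\frac{m+k}n\operatorname{diam}C.$$

*Proof of Proposition 2.* Let $K=\{x\in\mathbb R^m_+:\|x\|\le M\}$ and $w(p)=\max p\cdot K$. Put $W_i(p,s)=\{(f_i(x)/n,\,x):x\in\xi_i(p,s)\}$. Apply Lemma 2 with $\Theta=C$, $Y=\omega+(m-1)K$ and
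$$\Gamma(p,s)=\sum_i\operatorname{co}W_i(p,s)+\big(0,\,r(p,w(p))\big).$$
We obtain $(s,b)\in\sum_i\operatorname{co}W_i(p,s)$ and $y\in Y$ with $b+r(p,w(p))\le y$. By the Shapley–Folkman theorem, all but at most $m+k$ summands of $(s,b)$ may be taken in $W_i(p,s)$, and this determines $x_i$ for those agents. Choose the remaining $x_i$ by Lemma 1. Then $\sum_ix_i\le y$, and each remaining agent contributes at most $\operatorname{diam}C/n$ to the forecast error. ∎

We now allow preferences to depend in any way on who consumes what. A forecast is an entire allocation $y\in(\mathbb R^m_+)^n$. We impose no anonymity and no limit on any agent's influence. Say that $y$ *misjudges* agent $j$ at the allocation $x$ if $\|y_j-x_j\|>\varepsilon M$.

**Theorem 3.** *(a) Let the economy be admissible and let $0<\varepsilon\le1$. There exist $p\in\Delta$, forecasts $y^{(1)},\dots,y^{(n)}$ and bundles $x_i\in D_i(p,y^{(i)})$ such that*
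$$\|z(x)^+\|\le(m-1+\varepsilon)M$$
*and each forecast misjudges at most $7\sqrt{nm\ln(2n/\varepsilon)}$ agents.*

*(b) There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $m\ge2$ and $0<\varepsilon\le1/n$, there is an economy with continuous utility functions in which, whenever $x_i\in D_i(p,y^{(i)})$ for all $i$, some forecast misjudges at least $c\min\{n,\sqrt{nm\ln(2n/\varepsilon)}\}$ agents.*

Concentration of measure was used to purify equilibria of large games by Kalai (2004) and Azrieli and Shmaya (2013). Independent sampling alone would leave an excess demand of order $\sqrt n$, so we must repair the sample while changing few agents. Part (b) combines the two matching pennies constructions of Azrieli and Shmaya.

*Proof of Theorem 3(a).*

*Step 1: a grid.* Let $K$ and $w$ be as in the last proof, so that $w(p)=M\max_\ell p^\ell\ge M/m$. Define the linear bijection $\pi_p$ by $(\pi_px)^\ell=p^\ell x^\ell/w(p)$. Put
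$$N=\lceil2mn/\varepsilon\rceil,\qquad \kappa=1-\frac1m+\frac nN,\qquad Z=(nN+1)^m,\qquad G=\{g\in N^{-1}\mathbb Z^m_+:\|g\|\le1\}.$$
Let $A$ be the set of sums of $n$ elements of $G$. Both $G$ and $A$ have at most $Z$ elements. A profile $h\in G^n$ determines the forecast $y(p,h)=(\pi_p^{-1}h_j)_{j\le n}$. For $g\in G$ and $\alpha\in A$, define
$$H_i(p,g)=\{h\in G^n:\ g\le\pi_px\le g+N^{-1}\mathbf 1\text{ for some }x\in\xi_i(p,y(p,h))\},$$
$$H_0(\alpha)=\{h\in G^n:\ \textstyle\sum_jh_j=\alpha\}.$$
For each $i$ and $p$, the sets $H_i(p,g)$ cover $G^n$, because affordable bundles satisfy $\|\pi_px\|\le1$. The sets $H_0(\alpha)$ also cover $G^n$.

*Step 2: a fixed point.* Let $\Theta$ be the set of $n$-tuples $\mu=(\mu_1,\dots,\mu_n)$ of probability measures on $G$, and write $\mu$ also for their product. Call $g$ *likely for $i$* at $(p,\mu)$ if $\mu(H_i(p,g))\ge1/Z$. Call $\alpha$ *likely* if $\mu(H_0(\alpha))\ge1/Z$. By the covering properties, likely elements of each kind exist.

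Let $\Gamma(p,\mu)$ consist of the pairs $(\nu,\pi_p^{-1}(a+\kappa\mathbf 1))$ in which each $\nu_i$ is supported on points likely for $i$ and $a$ is a convex combination of likely sums. This correspondence is locally bounded and has non-empty convex values.

For fixed $h$ and $g$, the set $\{p:h\in H_i(p,g)\}$ is closed in $\Delta$, since $\xi_i$ is closed and locally bounded. Hence $\mu(H_i(p,g))$ is an upper semi-continuous function of $(p,\mu)$, while $\mu(H_0(\alpha))$ is continuous. Being likely is thus a closed condition. As $G$ and $A$ are finite, $\Gamma$ is closed.

Suppose that $(\mu,b)\in\Gamma(p,\mu)$. Every $g\in\operatorname{supp}\mu_j$ is likely for $j$, so $w(p)\|g\|\le p\cdot e_j$. Every likely sum has positive probability, so it is a sum of such points, one for each $j$. Therefore
$$p\cdot b\le p\cdot\omega+m\kappa w(p),\qquad p^\ell b^\ell\ge\kappa M/m.$$
Apply Lemma 2 with $Y=\omega+m\kappa K$. We obtain $p$, a tuple $\mu$ in which each $\mu_i$ is supported on points likely for $i$, a convex combination $a$ of likely sums, and $\bar e\in K$, such that
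$$\pi_p^{-1}(a+\kappa\mathbf 1)\le\omega+m\kappa\,\bar e.\tag{3}$$
Since $a\ge0$ and $\kappa\ge1/2$, it follows that
$$\|\pi_p^{-1}\mathbf 1\|\le(2n+m)M\le N\varepsilon M.\tag{4}$$

*Step 3: a profile near every likely event.* Let the distance between two profiles be the number of coordinates in which they differ, and put $R=\sqrt{2n\ln((n+2)Z)}$. Suppose that $\mu(H)\ge1/Z$, and let $f$ be the distance to $H\cap\operatorname{supp}\mu$. McDiarmid's inequality gives $1/Z\le\exp(-2(\mathbb Ef)^2/n)$, so $\mathbb Ef\le R/2$. A second application gives $\mu(f>R)\le1/((n+2)Z)$.

At most $(n+1)Z$ of the sets $H_i(p,g)$ and $H_0(\alpha)$ have measure at least $1/Z$. Hence there is $h^*\in\operatorname{supp}\mu$ such that each of them contains a point of $\operatorname{supp}\mu$ within distance $R$ of $h^*$.

*Step 4: repairing the markets.* For each likely $\alpha$, choose a profile in $H_0(\alpha)\cap\operatorname{supp}\mu$ within distance $R$ of $h^*$. Average over these profiles with the weights that define $a$. This shows that for some $R'\le R$,
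$$(a,R')\in\sum_j\operatorname{co}W_j,\qquad\text{where }W_j=\{(g,\,1_{\{g\ne h_j^*\}}):g\in\operatorname{supp}\mu_j\}\subseteq\mathbb R^{m+1}.$$
By the Shapley–Folkman theorem, all but at most $m+1$ summands may be taken in $W_j$. The last coordinate shows that at most $R$ of these have $g\ne h_j^*$. Round the remaining summands by Lemma 1, applied to the sets $\operatorname{supp}\mu_j$ with price vector $\mathbf 1$ and income $1$. The result is a profile $\hat h\in\operatorname{supp}\mu$, within distance $R+m+1$ of $h^*$, with
$$\sum_j\hat h_j\le a+(1-1/m)\mathbf 1.$$

*Step 5: the forecasts.* The point $\hat h_i$ is likely for $i$, so there is $h^{(i)}\in H_i(p,\hat h_i)$ within distance $R$ of $h^*$. Put $y^{(i)}=y(p,h^{(i)})$, and choose $x_i\in\xi_i(p,y^{(i)})$ with $\hat h_i\le\pi_px_i\le\hat h_i+N^{-1}\mathbf 1$. Then $\sum_i\pi_px_i\le a+\kappa\mathbf 1$, and (3) gives
$$\|z(x)^+\|\le m\kappa M\le(m-1+\varepsilon)M.$$
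If $h_j^{(i)}=\hat h_j$, then (4) gives $\|y_j^{(i)}-x_j\|\le\varepsilon M$. So $y^{(i)}$ misjudges at most $2R+m+1$ agents.

It remains to estimate this number. Put $L=\ln(2n/\varepsilon)$. If $m\ge n$, the asserted bound exceeds $n$ and there is nothing to prove. If $m<n$, then $nN+1\le(2n/\varepsilon)^3$ and $n+2\le2n/\varepsilon$. Hence $R\le\sqrt{2n(3m+1)L}\le\sqrt{7nmL}$. Also $m+1\le\sqrt{3nm/2}\le\sqrt{nmL}$. Thus $2R+m+1\le7\sqrt{nmL}$. ∎

*Proof of Theorem 3(b).* We use Lemma 4.1 of Azrieli and Shmaya (2013). It provides $k_0$ such that, for each $k\ge k_0$, there is a $k\times k$ matrix $J$ with entries $\pm1$ and the following property: for every row vector $\sigma\in\{\pm1\}^k$, more than $k/3$ coordinates of $\sigma J$ exceed $\sqrt k/20$ in absolute value. In particular, $\|\sigma J\|\ge k^{3/2}/60$. Put
$$d=\min\Big\{\Big\lfloor m\log_2\frac1{17\varepsilon}\Big\rfloor,\Big\lfloor\frac n{2k_0}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac n{2d}\Big\rfloor .$$
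For large $n_0$, we have $d\ge1$ and $k\ge\max\{k_0,n/(4d)\}$. Since $2n/\varepsilon\le2/\varepsilon^2$, we also have $d\ge c'\min\{n,m\ln(2n/\varepsilon)\}$ for an absolute constant $c'>0$.

*The game.* There are row players $(\alpha,i)$ and column players $(\beta,j)$, where $\alpha,\beta\le d$ and $i,j\le k$. They choose actions $\sigma_{\alpha i},\tau_{\beta j}\in\{\pm1\}^d$. Each column player $(\beta,j)$ pays each row player $(\alpha,i)$ the amount $J_{ij}\sigma_{\alpha i}^\beta\tau_{\beta j}^\alpha$. The same formula defines payoffs for actions in $[-1,1]^d$.

At any profile of sign vectors, the payoffs sum to zero and each row player's best reply yields at least zero. The column players' best replies yield in total
$$\sum_{\alpha,\beta}\sum_j\Big|\sum_iJ_{ij}\sigma_{\alpha i}^\beta\Big|\ge\frac{d^2k^{3/2}}{60}.$$
So one of the $2dk$ players can gain at least $d\sqrt k/120$ by deviating.

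One opponent can change her payoff from a given action by at most $2$. If her action is a best reply to a profile that differs from the true one for $R$ opponents, her gain is therefore at most $4R$. Hence
$$R\ge d\sqrt k/480\ge\sqrt{dn}/960.\tag{5}$$

*The economy.* Give every agent the endowment $\mathbf 1/m$, so that $M=1$. A ball of radius $3\varepsilon$ has volume $(6\varepsilon)^m/m!\le(17\varepsilon/m)^m$. A maximal $3\varepsilon$-separated subset of $[0,1/m]^m$ therefore has at least $(17\varepsilon)^{-m}\ge2^d$ points. Label $2^d$ of them $v(\sigma)$, $\sigma\in\{\pm1\}^d$. By Tietze's theorem, there is a continuous $\varphi:\mathbb R^m_+\to[-1,1]^d$ that equals $\sigma$ at all points within distance $\varepsilon$ of $v(\sigma)$.

Identify $2dk$ of the agents with the players, and give the others any continuous utility functions. If agent $i$ has payoff function $F_i$ in the game, let her utility be
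$$u_i(x,y)=\max_{\sigma\in\{\pm1\}^d}\Big\{F_i\big(\sigma,(\varphi(y_j))_{j\ne i}\big)-\|x-v(\sigma)\|\Big\}.$$
Every $v(\sigma)$ is affordable at every price. Her demand thus consists exactly of the points $v(\sigma)$ for which $\sigma$ is a best reply to $(\varphi(y_j))_{j\ne i}$.

Consequently, any choice of $x_i\in D_i(p,y^{(i)})$ determines a profile of the game. Whenever $y^{(i)}$ does not misjudge player $j$, the vector $\varphi(y^{(i)}_j)$ is the true action of $j$. By (5), some forecast misjudges at least $\sqrt{dn}/960$ agents. The lower bound on $d$ completes the proof. ∎

## 4 Open Questions and Alternative Directions

We begin with infinite-dimensionality, which Khan and Uyanık single out for further work. Theorem 2 shows that, in the norm used here, no bound involving only endowment sizes can make per capita excess demand vanish uniformly in the number of goods. It would be useful to know which restrictions on preferences allow $m$ to be replaced by a smaller, effective number of goods.

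A second direction is production. Proposition 1 allows any compact convex supply set, but its rounding step relies on bundles being non-negative and bounded in value. A non-convex firm has no budget constraint to play this role, and we do not know the right substitute.

Two quantitative questions also remain. We have not tried to optimize the factor 40 in Theorem 2, and the exact worst case for given endowments is unknown. In Theorem 3, the upper and lower bounds have the same order when $\varepsilon\le1/n$. We do not know whether the factor $\sqrt{\ln n}$ is needed when $\varepsilon$ is fixed.
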